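# An Elementary Proof of Exact Penalization and M-Stationarity for Calm Multiobjective Optimization Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two main theorems of Zhu and Li on multiobjective optimization problems with equilibrium constraints are proved directly from the definitions. The hypotheses are the original ones: finite dimensions, locally Lipschitz objectives, continuously differentiable constraint maps, a set-valued map with closed graph, and a closed abstract constraint. The equivalence of calmness with two exact penalization properties, for any positive order, is reduced to one identity. Mordukhovich stationarity under calmness with order 1 is obtained from a least-squares problem whose residuals converge, along a subsequence, to the multipliers. No nonsmooth sum rule, chain rule, variational principle, or separation theorem is used. Applications to complementarity constraints and weak vector variational inequality constraints are included.

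## 1. Introduction

We study the following multiobjective optimization problem with equilibrium constraints:

(MOPEC)
$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\in-\mathbb R^r_+,\quad h(x)=0,\quad 0\in q(x)+Q(x),\quad x\in\Theta .
\end{aligned}\tag{1}
$$

The standing assumptions are those of Zhu and Li [1]. The map $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz. The maps $g:\mathbb R^n\to\mathbb R^r$, $h:\mathbb R^n\to\mathbb R^s$, and $q:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The set $\Theta\subset\mathbb R^n$ and the graph $\operatorname{gph}Q$ of $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ are closed, and the feasible set $S$ is nonempty. We call $\hat x\in S$ a *local efficient* (resp. *local weak efficient*) solution if no $x\in S$ near $\hat x$ has $f(x)-f(\hat x)$ in $-\mathbb R^p_+\setminus\{0\}$ (resp. in $-\operatorname{int}\mathbb R^p_+$).

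For scalar programs, the connection between calmness, exact penalties, and multipliers was developed by Clarke [2] and Burke [3]. Mordukhovich stationarity (in short, M-stationarity) under equilibrium constraints was studied in [4, 5] for one objective and in [6, 7] for several. Huang and Yang [8] related a calmness condition to exact penalization in multiobjective programming. For (MOPEC), Zhu and Li proved that calmness with order $\sigma>0$ is equivalent to the exactness of each of two penalty problems [1, Theorem 13]. They then proved that calmness with order 1 implies M-stationarity [1, Theorem 15].

Their first proof consists of four arguments by contradiction. The second rests on the limiting subdifferential calculus [9, 10]: the sum rule, the chain rule, the scalarization of coderivatives, and formulas for the subdifferentials of a distance function and of a scalarizing function. More recent proofs of related results for Lipschitz data also use this calculus. Mehlitz [11, Proposition 2.2] combines a quadratic penalty with the sum and chain rules. Bento et al. [12, Theorem 3] combine Ekeland's principle with the sum and maximum rules. Elementary proofs are known for smooth scalar problems; see McShane [13], Haeser and dos Santos [14], and, for complementarity constraints, Harder [15]. These do not cover a Lipschitz vector objective with an arbitrary closed graph under calmness alone.

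The aim of this paper is to prove both theorems of [1] in full, using only the existence of minimizers, convergent subsequences, and the expansion of a square. The devices involved are classical. Minimizing the distance to a slightly lowered objective target is the idea of Morrison's least-squares method [16] and of Mordukhovich's method of metric approximations [17], which is the closest antecedent of our argument. The quadratic localizing term appears in [13]. Eliminating the perturbation parameters is the idea behind the scalar result in [3]. Our contribution is an arrangement of these devices that needs no nonsmooth calculus. After the objective is rescaled, a single estimate gives the convergence of the approximate solutions, the boundedness of the multipliers, and, with calmness, the nontriviality of the objective multiplier.

Section 2 fixes the notation and proves the few facts that we need. Section 3 proves the two theorems. Section 4 treats two special classes of constraints.

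## 2. Notations and Preliminaries

As in [1], $\|\cdot\|$ is the sum norm, and $d(\cdot,\Omega)$ is the distance to $\Omega$ in that norm. The Euclidean norm is written $|\cdot|$. We put $e=(1,\dots,1)\in\mathbb R^p$ and $\Delta_p=\{\lambda\in\mathbb R^p_+\mid\sum_i\lambda_i=1\}$. The Jacobian of $g$ is $\nabla g$, its componentwise positive part is $g_+$, and $\langle\lambda,f\rangle$ is the function $x\mapsto\langle\lambda,f(x)\rangle$.

For a point $a$ of a set $\Omega$ and a continuous real function $\psi$, the Fréchet normal cone and the Fréchet subdifferential are
$$
\begin{aligned}
\widehat N(\Omega,a)&=\{\xi\mid\langle\xi,c-a\rangle\le o(|c-a|)\text{ as }c\to a,\ c\in\Omega\},\\
\widehat\partial\psi(a)&=\{\xi\mid\psi(x)\ge\psi(a)+\langle\xi,x-a\rangle+o(|x-a|)\text{ as }x\to a\}.
\end{aligned}
$$
The Mordukhovich normal cone $N(\Omega,a)$ consists of all limits of vectors $\xi_k\in\widehat N(\Omega,a_k)$ with $a_k\to a$ in $\Omega$. The Mordukhovich subdifferential $\partial\psi(a)$ consists of all limits of vectors $\xi_k\in\widehat\partial\psi(a_k)$ with $a_k\to a$. The coderivative notation $x^*\in D^*Q(a,b)(y^*)$ means $(x^*,-y^*)\in N(\operatorname{gph}Q,(a,b))$. For convex sets, $N$ is the normal cone of convex analysis. In particular,
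$$N(-\mathbb R^r_+,a)=\{\beta\in\mathbb R^r_+\mid\beta_ia_i=0\text{ for all }i\}.$$

The following facts are read off from the definitions.

**Proposition 1.**

(i) *If $a$ is a Euclidean nearest point of $\Omega$ to $b$, then $b-a\in\widehat N(\Omega,a)$.*

(ii) *$N(\Omega_1\times\Omega_2,(a_1,a_2))\subset N(\Omega_1,a_1)\times N(\Omega_2,a_2)$.*

(iii) *Let $\psi$ be continuous, $\theta$ continuously differentiable, and $\alpha>0$. Then $\partial(\alpha\psi+\theta)(a)=\alpha\,\partial\psi(a)+\nabla\theta(a)$. If $\psi+\theta$ has a local minimum at $a$, then $-\nabla\theta(a)\in\widehat\partial\psi(a)$.*

*Proof.* For (i), expanding $|b-a|^2\le|b-c|^2$ gives $2\langle b-a,c-a\rangle\le|c-a|^2$ for all $c\in\Omega$. For (ii), vary one component at a time in the definition of $\widehat N$ and pass to the limit. For (iii), insert the first-order expansion of $\theta$ in the definition of $\widehat\partial$. This gives the last assertion, and the formula with $\widehat\partial$ in place of $\partial$. The formula passes to the limit because $\nabla\theta$ is continuous. □

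We also use an observation of Clarke [2, Proposition 2.4.3].

**Lemma 2.** *Let $\Omega$ be closed and $\hat x\in\Omega$. Suppose that, near $\hat x$, the function $\psi$ is $\ell$-Lipschitz for $\|\cdot\|$ and is nonnegative on $\Omega$. Then $\psi(x)+\ell\,d(x,\Omega)\ge0$ for all $x$ near $\hat x$.*

*Proof.* Take $x'\in\Omega$ with $\|x-x'\|=d(x,\Omega)$. Then $\|x'-\hat x\|\le2\|x-\hat x\|$, so $\psi(x)+\ell\|x-x'\|\ge\psi(x')\ge0$ for $x$ near $\hat x$. □

## 3. Calmness, Exact Penalization, and M-Stationarity for (MOPEC)

For a perturbation $w=(u,v,y,z)\in\mathbb R^{r+s+n+m}$, let
$$
S(w)=\{x\in\Theta\mid g(x)+u\in-\mathbb R^r_+,\ h(x)+v=0,\ z\in q(x)+Q(x+y)\}.
$$

*Definition 3* (see [1, Definition 7]). Let $\sigma>0$, and let $\hat x$ be a local efficient or local weak efficient solution. The problem (MOPEC) is *calm with order $\sigma$ at $\hat x$* if there are $\delta,M>0$ such that
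$$
f(x)+M\|w\|^\sigma e\notin f(\hat x)-\operatorname{int}\mathbb R^p_+
$$
whenever $\|w\|<\delta$, $x\in S(w)$, and $\|x-\hat x\|<\delta$.

We use three scalar functions:
$$
\begin{aligned}
\varphi(x)&=\max_{1\le i\le p}\bigl(f_i(x)-f_i(\hat x)\bigr),\\
P(x,y,z)&=\|g_+(x)\|+\|h(x)\|+\|(y,z)\|,\\
T(x)&=\|g_+(x)\|+\|h(x)\|+d\bigl((x,-q(x)),\operatorname{gph}Q\bigr).
\end{aligned}
$$
Both $\varphi$ and $T$ are locally Lipschitz, and $S=\{x\in\Theta\mid T(x)=0\}$. The equivalence of (i)–(iii) below is [1, Theorem 13].

**Theorem 4.** *Let $\sigma>0$, and let $\hat x$ be a local efficient (resp. local weak efficient) solution for (MOPEC). The following are equivalent.*

(i) *(MOPEC) is calm with order $\sigma$ at $\hat x$.*

(ii) *For all sufficiently large $\rho$, the point $(\hat x,0,0)$ is a local efficient (resp. local weak efficient) solution of*
$$
\min\ f(x)+\rho P(x,y,z)^\sigma e\quad\text{s.t.}\quad z\in q(x)+Q(x+y),\ x\in\Theta .
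$$

(iii) *For all sufficiently large $\rho$, the point $\hat x$ is a local efficient (resp. local weak efficient) solution of*
$$
\min\ f(x)+\rho T(x)^\sigma e\quad\text{s.t.}\quad x\in\Theta .
$$

(iv) *There is $M>0$ such that $\varphi(x)+MT(x)^\sigma\ge0$ for all $x\in\Theta$ near $\hat x$.*

*Proof.* The relation $z\in q(x)+Q(x+y)$ says that $(x,-q(x))+(y,z)$ lies in the nonempty closed set $\operatorname{gph}Q$. The shortest $u$ with $g(x)+u\in-\mathbb R^r_+$ is $-g_+(x)$, and $v=-h(x)$ is forced. Hence, for every $x\in\Theta$,
$$
T(x)=\min\{\|w\|\mid x\in S(w)\}=\min\{P(x,y,z)\mid z\in q(x)+Q(x+y)\}.\tag{2}
$$

Consider first weak efficiency. For real $\alpha$, the relation $f(x)+\alpha e\notin f(\hat x)-\operatorname{int}\mathbb R^p_+$ means $\varphi(x)+\alpha\ge0$. Thus (i), (ii), and (iii) say that, for some $\rho>0$ and hence for all larger ones,
$$
\varphi(x)+\rho R^\sigma\ge0,\qquad\text{where }R=\|w\|,\ P(x,y,z),\ T(x),\text{ respectively}.\tag{3}
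$$
Here $x\in\Theta$ ranges over a neighborhood of $\hat x$, and $w$ or $(y,z)$ ranges over the small vectors satisfying the constraint in (2). Since $R\ge T(x)$, assertion (iv) implies all three. Conversely, the minimizers in (2) have norm at most $T(x)$, which tends to $0$ as $x\to\hat x$. They can therefore be inserted in (3), so each of the three assertions implies (iv).

For efficiency, (i) and (iv) are unchanged, while (ii) and (iii) become stronger. It remains to derive these two from (iv). Let $\rho>M$, and take a feasible point of either penalty problem with $x$ near $\hat x$. If $R>0$, then $\varphi(x)+\rho R^\sigma>\varphi(x)+MT(x)^\sigma\ge0$, so some component of the penalized objective exceeds that of $f(\hat x)$. If $R=0$, then $x\in S$ and the penalized objective is $f(x)$, so the local efficiency of $\hat x$ applies. In neither case does the penalized objective lie in $f(\hat x)-(\mathbb R^p_+\setminus\{0\})$. □

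We next show how an inequality of type (iv) produces multipliers.

**Lemma 5.** *Let $f:\mathbb R^n\to\mathbb R^p$ and $F:\mathbb R^n\to\mathbb R^t$ be locally Lipschitz, and let $C\subset\mathbb R^t$ be a closed set containing $F(\hat x)$. Suppose that, for some $K>0$,*
$$\varphi(x)+K\,d(F(x),C)\ge0\quad\text{for all }x\text{ near }\hat x.$$
*Then there are $\lambda\in\Delta_p$ and $\eta\in N(C,F(\hat x))$ such that $0\in\partial\bigl(\langle\lambda,f\rangle+\langle\eta,F\rangle\bigr)(\hat x)$.*

*Proof.* Translate so that $\hat x=0$ and $f(0)=0$. Divide $f$ by $2K\sqrt{pt}$, which only rescales $\eta$ in the conclusion. Since $\|\cdot\|\le\sqrt t\,|\cdot|$ on $\mathbb R^t$, there is then a closed ball $B$ centered at $0$ such that
$$
\max_i f_i(x)\ge-\frac{|F(x)-c|}{2\sqrt p},\qquad\forall x\in B,\ c\in C.\tag{4}
$$
Put $\Phi=(f,F)$ and $D=(-\mathbb R^p_+)\times C$. For each integer $k\ge1$, let $(x_k,a_k,c_k)$ minimize
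$$
\bigl|k\bigl(\Phi(x)-(a,c)\bigr)+(e,0)\bigr|^2+k|x|^2\quad\text{over }x\in B,\ (a,c)\in D.\tag{5}
$$
A minimizer exists because the sublevel sets are compact. Denote its residual by
$$
\zeta_k=(\lambda_k,\eta_k)=\bigl(k(f(x_k)-a_k)+e,\ k(F(x_k)-c_k)\bigr).
$$

*The multipliers.* Comparison with $x=0$, $(a,c)=\Phi(0)$ gives
$$
|\zeta_k|^2+k|x_k|^2\le p.\tag{6}
$$
Hence $x_k\to0$ and $(a_k,c_k)\to\Phi(0)$, and we may pass to a subsequence along which $\zeta_k\to\zeta=(\lambda,\eta)$. The point $(a_k,c_k)$ is a Euclidean nearest point of $D$ to $\Phi(x_k)+(e,0)/k$, so $\zeta_k\in\widehat N(D,(a_k,c_k))$ by Proposition 1(i). Therefore $\zeta\in N(D,\Phi(0))$, and Proposition 1(ii) gives $\lambda\in\mathbb R^p_+$ and $\eta\in N(C,F(0))$. Moreover, $\lambda\ne0$, because $a_k\in-\mathbb R^p_+$, (4), and (6) imply
$$
\max_i(\lambda_k)_i\ \ge\ 1+k\max_if_i(x_k)\ \ge\ 1-\frac{|\eta_k|}{2\sqrt p}\ \ge\ \frac12 .
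$$

*Stationarity.* Let $L$ be a Euclidean Lipschitz constant of $\Phi$ on $B$, and put $A_k=(kL^2+1)/2$. For every $x\in B$, minimality in (5) gives
$$
|\zeta_k+k(\Phi(x)-\Phi(x_k))|^2+k|x|^2\ge|\zeta_k|^2+k|x_k|^2 .
$$
Expanding the squares and dividing by $2k$, we obtain
$$
\langle\zeta_k,\Phi(x)-\Phi(x_k)\rangle+\langle x_k,x-x_k\rangle+A_k|x-x_k|^2\ge0 .
$$
With $\Lambda=\langle\zeta,\Phi\rangle$ and $\varepsilon_k=L|\zeta_k-\zeta|+|x_k|\to0$, it follows that
$$
\Lambda(x)-\Lambda(x_k)\ge-\varepsilon_k|x-x_k|-A_k|x-x_k|^2,\qquad\forall x\in B.\tag{7}
$$
Let $x_k'$ minimize $\Lambda(x)+2A_k|x-x_k|^2$ over $B$. Then $\Lambda(x_k')-\Lambda(x_k)\le-2A_k|x_k'-x_k|^2$, so (7) yields $A_k|x_k'-x_k|\le\varepsilon_k$. Since $A_k\ge1/2$, we have $x_k'\to0$, and $x_k'$ is interior to $B$ for large $k$. By Proposition 1(iii),
$$
4A_k(x_k-x_k')\in\widehat\partial\Lambda(x_k').
$$
These vectors have length at most $4\varepsilon_k$, so $0\in\partial\Lambda(0)$. Dividing $\zeta$ by $\sum_i\lambda_i>0$ finishes the proof. □

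The necessary optimality condition now follows. It is [1, Theorem 15], with the positive factor $\tau$ of that statement equal to 1.

**Theorem 6.** *Let $\hat x$ be a local weak efficient solution at which (MOPEC) is calm with order 1. Then $\hat x$ is M-stationary: there are $\lambda\in\Delta_p$, $\beta\in\mathbb R^r_+$, $\gamma\in\mathbb R^s$, $y^*\in\mathbb R^m$, and $x^*\in D^*Q(\hat x,-q(\hat x))(y^*)$ such that*
$$
\begin{gathered}
0\in\partial\langle\lambda,f\rangle(\hat x)+\nabla g(\hat x)^T\beta+\nabla h(\hat x)^T\gamma+x^*+\nabla q(\hat x)^Ty^*+N(\Theta,\hat x),\\
\beta_ig_i(\hat x)=0,\qquad i=1,\dots,r.
\end{gathered}\tag{8}
$$

*Proof.* By Theorem 4(iv) and Lemma 2, there are $M,\ell>0$ such that $\varphi(x)+MT(x)+\ell\,d(x,\Theta)\ge0$ for all $x$ near $\hat x$. Put
$$
F(x)=\bigl(g(x),\,h(x),\,(x,-q(x)),\,x\bigr),\qquad C=(-\mathbb R^r_+)\times\{0\}\times\operatorname{gph}Q\times\Theta .
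$$
Then $d(F(x),C)=T(x)+d(x,\Theta)$, so Lemma 5 applies with $K=\max\{M,\ell\}$ and provides $\lambda$ and $\eta$. Write $\eta=(\beta,\gamma,(x^*,-y^*),\nu)$. By Proposition 1(ii),
$$
\beta\in\mathbb R^r_+,\qquad\beta_ig_i(\hat x)=0,\qquad x^*\in D^*Q(\hat x,-q(\hat x))(y^*),\qquad\nu\in N(\Theta,\hat x).
$$
The function $\langle\eta,F\rangle$ is continuously differentiable, and its gradient at $\hat x$ is
$$\nabla g(\hat x)^T\beta+\nabla h(\hat x)^T\gamma+x^*+\nabla q(\hat x)^Ty^*+\nu .$$
Proposition 1(iii) now gives (8). □

The consequences of an error bound (compare [1, Theorem 10 and Corollary 16]) follow at once.

**Corollary 7.** *Let $\hat x$ be a local weak efficient solution for (MOPEC). Suppose that there are $\kappa,\sigma>0$ with $d(x,S)\le\kappa\|w\|^\sigma$ for all small $w$ and all $x\in S(w)$ near $\hat x$. Then (MOPEC) is calm with order $\sigma$ at $\hat x$. If $\sigma=1$, then $\hat x$ is M-stationary.*

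*Proof.* Since $\varphi\ge0$ on $S$ near $\hat x$, Lemma 2 gives $\ell>0$ with $\varphi(x)+\ell\kappa\|w\|^\sigma\ge\varphi(x)+\ell\,d(x,S)\ge0$ for such $w$ and $x$. This is calmness. For $\sigma=1$, apply Theorem 6. □

*Remark 8.* Problem (5) does the work of the calculus rules used in [1]. The weights $\lambda$ are limits of residuals, so the maximum function $\varphi$ is never differentiated. The normals come from nearest points, so no distance function is differentiated. Since $\Theta$ is a factor of $C$, no indicator function has to be separated from $\langle\lambda,f\rangle$. The passage from (7) to $0\in\partial\Lambda(0)$ proves, in the case needed, the known fact that limits of $\varepsilon$-subgradients with $\varepsilon\to0$ are Mordukhovich subgradients [9].

*Remark 9.* The differentiability of $g$, $h$, and $q$ enters only in the last step of the proof of Theorem 6. If these maps are merely locally Lipschitz, we split off just the linear part of $\langle\eta,F\rangle$. The theorem then holds with the inclusion in (8) replaced by
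$$
0\in\partial\bigl(\langle\lambda,f\rangle+\langle\beta,g\rangle+\langle\gamma,h\rangle+\langle y^*,q\rangle\bigr)(\hat x)+x^*+N(\Theta,\hat x).
$$

## 4. Applications

We finish with the two special classes considered in [1, Section 4], using the reformulations given there.

### 4.1. Complementarity Constraints

Let $G,H:\mathbb R^n\to\mathbb R^l$ be continuously differentiable. Denote by (MOPCC) problem (1) with the equilibrium constraint
$$G(x)\in\mathbb R^l_+,\qquad H(x)\in\mathbb R^l_+,\qquad G(x)^TH(x)=0.$$
This is the case $q=(G_1,H_1,\dots,G_l,H_l)$ and $Q\equiv E^l$, where $E=\{(a,b)\in-\mathbb R^2_+\mid ab=0\}$. Since $Q$ is constant, the parameter $y$ has no effect on $S(w)$. Calmness therefore refers to additive perturbations of $g$, $h$, $G$, and $H$.

**Theorem 10.** *Let $\hat x$ be a local weak efficient solution at which (MOPCC) is calm with order 1. Then there are $\lambda\in\Delta_p$, $\beta\in\mathbb R^r_+$ with $\beta_ig_i(\hat x)=0$ for all $i$, $\gamma\in\mathbb R^s$, and $\lambda^G,\lambda^H\in\mathbb R^l$ such that*
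$$
0\in\partial\langle\lambda,f\rangle(\hat x)+\nabla g(\hat x)^T\beta+\nabla h(\hat x)^T\gamma-\nabla G(\hat x)^T\lambda^G-\nabla H(\hat x)^T\lambda^H+N(\Theta,\hat x).
$$
*For each $i$, we have $\lambda_i^GG_i(\hat x)=\lambda_i^HH_i(\hat x)=0$, and either $\lambda_i^G\lambda_i^H=0$ or both $\lambda_i^G$ and $\lambda_i^H$ are positive.*

*Proof.* Apply Theorem 6 and write $-y^*=(\lambda_1^G,\lambda_1^H,\dots,\lambda_l^G,\lambda_l^H)$. Since $\operatorname{gph}Q=\mathbb R^n\times E^l$, Proposition 1(ii) gives $x^*=0$ and $(\lambda_i^G,\lambda_i^H)\in N(E,(-G_i(\hat x),-H_i(\hat x)))$. The cone $\widehat N(E,(a,b))$ equals $\{0\}\times\mathbb R$ if $a<0$, $\mathbb R\times\{0\}$ if $b<0$, and $\mathbb R^2_+$ at the origin. Thus $N$ agrees with $\widehat N$ away from the origin and is the union of these three cones at the origin. The stated conditions follow. □

### 4.2. Weak Vector Variational Inequality Constraints

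Let $\Theta$ be closed and convex, and let $V_1,\dots,V_l:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Denote by (MOPWVVI) problem (1) with the equilibrium constraint replaced by
$$
\max_{1\le j\le l}\langle V_j(x),x'-x\rangle\ge0,\qquad\forall x'\in\Theta.\tag{9}
$$
For $\omega\in\Delta_l$, put $q_\omega=\sum_j\omega_jV_j$. Let $N_\Theta(x)=N(\Theta,x)$ for $x\in\Theta$, and let $N_\Theta(x)=\emptyset$ otherwise.

**Theorem 11.** *Let $\hat x$ be a local weak efficient solution for (MOPWVVI), and let $\omega\in\Delta_l$ satisfy $0\in q_\omega(\hat x)+N_\Theta(\hat x)$. If (MOPEC) with $q=q_\omega$ and $Q=N_\Theta$ is calm with order 1 at $\hat x$, then the conclusion of Theorem 6 holds for these $q$ and $Q$.*

*Proof.* The graph of $N_\Theta$ is closed. If $0\in q_\omega(x)+N_\Theta(x)$, then $\sum_j\omega_j\langle V_j(x),x'-x\rangle\ge0$ for all $x'\in\Theta$, which implies (9). Hence the feasible set of this (MOPEC) contains $\hat x$ and is contained in that of (MOPWVVI). So $\hat x$ is a local weak efficient solution for it, and Theorem 6 applies. □
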